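# A short proof of asymptotic normality for a nonparametric prediction under two types of super-smooth measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mynbaev and Martins-Filho (2015) stated a central limit theorem for a class of kernel deconvolution predictors. In their setting the sample carries two types of symmetric super-smooth measurement errors, with exponents $\lambda_1>\lambda_2>1$, the future error has exponent $\lambda_3<\lambda_2$, and the Fourier transform of the kernel is supported on $[-1,1]$ with power behavior at the endpoints. We replace the eight lemmas of their proof by one deterministic lemma, proved by dominated convergence. No assumption is added, and their moment condition on the contaminated regressor and their lower bound on the disturbance variances are removed. The statement needs one correction: the normalizing sequence in their February 2015 text lacks an exponential factor contributed by the future error, and without that factor the limit is zero. We prove the corrected theorem and evaluate its asymptotic variance.

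**Keywords and phrases.** Deconvolution, nonparametric prediction, super-smooth errors, asymptotic normality.

**AMS-MS Classification.** 62G08, 62G20, 60F05.

## 1 Introduction

Suppose a response $Y$ is to be predicted from a noisy reading $T=X+U^F$ of a regressor $X$, and that the available sample was recorded with errors whose laws differ from one another and from that of $U^F$. Carroll et al. (2009) constructed a consistent deconvolution estimator of $\mu(x)=E(Y|T=x)$ for this problem. Mynbaev and Martins-Filho (2015), hereafter MM, embedded it in a class of estimators $\hat\mu_k$, $k=1,2,\dots$. Their main distributional result, Theorem 3, asserts that $\hat\mu_k(x)$ is asymptotically normal when the sample contains two types of super-smooth errors. That theorem is our subject, and we do not revisit their separate results on consistency. All references to MM are to the February 2015 text.

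Our first contribution is a short proof. MM decompose the estimator into a leading term and several random remainders, each with its own variance bound, in the course of eight lemmas (their Lemmas 3–10). We know of no other proof. We show that, once rescaled, the deconvolution kernel is a cosine for one error type and zero for the other, up to a nonrandom function that is bounded and tends to zero pointwise. This is all that a central limit theorem requires, so no remainder needs a rate.

The second contribution concerns the statement. The normalizing sequence of MM must be multiplied by $\exp(-\mu_3h^{-\lambda_3})$, where $h$ is the bandwidth and $\mu_3,\lambda_3$ are parameters of the future error. With this correction, which Remark 1 shows to be necessary, we obtain their limit law, with their centering, for every $k$ and under a subset of their assumptions. We also compute the limiting variance, which they leave as a limit of covariances.

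The main ideas behind results of this kind are due to van Es and Uh. The approximation by a cosine and the change of variable in our Lemma 1 come from van Es and Uh (2005), who treat density estimation from observations with a finite second moment. MM adapted both devices to prediction. The closest precedent for Lemma 1 is van Es and Uh (2004). For the sinc kernel and symmetric stable errors, they write the deconvolution kernel as a weighted average of cosines and avoid moment conditions through an explicit estimate of the $L_1$ distance between the rescaled weight and an exponential density. Bounded convergence is used to discard a remainder, in estimating a distribution function, in van Es and Uh (2001, Lemma 2.4). What we add is that one majorant, read off from a logarithmic derivative, handles both error types, the future error and all values of $k$ together.

Section 2 defines the estimators, section 3 states and discusses the results, and section 4 is a summary. The proofs are in the appendix.

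## 2 The model and the estimators

We write $\mathcal F_f(t)=\int_{\mathbb R}e^{itx}f(x)dx$, and $\phi_U$ for the characteristic function of a random variable $U$. The bandwidth $h=h_n>0$ is nonrandom, and limits are taken as $n\to\infty$ unless stated otherwise. The letter $c$ stands for positive constants that may change from line to line.

### 2.1 The model

The data are
$$Y_j=g(X_j)+\varepsilon_j,\qquad W_j=X_j+U_j,\qquad j=1,\dots,n.$$
All the variables $X_j,U_j,\varepsilon_j$ are mutually independent. The $X_j$ are distributed as a variable $X$ having a density, the $U_j$ have known densities, and $E\varepsilon_j=0$. The $\varepsilon_j$ need not be identically distributed.

A future observation is $Y=g(X)+\varepsilon$, $T=X+U^F$, where $X,U^F,\varepsilon$ are independent, $E\varepsilon=0$, and $U^F$ has a known density $f_{U^F}$. Thus
$$\mu(x)=\frac{d_T(x)}{f_T(x)},\qquad f_T(x)=Ef_{U^F}(x-X),\qquad d_T(x)=E\big[g(X)f_{U^F}(x-X)\big].\tag{2.1}$$
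The assumptions of section 3 give $E|g(X)|<\infty$ and $\phi_{U^F}\in L_1$. We use the bounded continuous version of $f_{U^F}$, so that $f_T$ and $d_T$ are continuous and integrable.

### 2.2 The class of estimators

Let $K$ be a symmetric integrable function with $\int K=1$, and fix a natural number $k$. The kernel $M_k$ that Mynbaev and Martins-Filho (2010) build from $K$ enters only through its Fourier transform
$$L(t)=2\sum_{l=1}^k\frac{(-1)^{l+1}(k!)^2}{(k+l)!\,(k-l)!}\,\mathcal F_K(lt).\tag{2.2}$$
The function $L$ is real, even, bounded and continuous at zero. The identity $\sum_{l=-k}^k(-1)^l\binom{2k}{k+l}=0$ gives $L(0)=1$. The sinc kernel, for which $\mathcal F_K$ is the indicator of $[-1,1]$, has the same properties and is also allowed.

With $\Psi_j(t)=\phi_{U_j}(-t)/\sum_{l=1}^n|\phi_{U_l}(t)|^2$, put
$$f_{n,j,k}(x)=\frac1{2\pi}\int_{\mathbb R}e^{it(W_j-x)}L(ht)\,\phi_{U^F}(t)\Psi_j(t)\,dt.\tag{2.3}$$
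The estimators are
$$\hat f_{T,k}(x)=\sum_{j=1}^nf_{n,j,k}(x),\qquad \hat d_{T,k}(x)=\sum_{j=1}^nY_jf_{n,j,k}(x),\qquad \hat\mu_k(x)=\frac{\hat d_{T,k}(x)}{\hat f_{T,k}(x)},$$
the ratio being defined arbitrarily when its denominator vanishes. The choice $k=1$ gives the estimator of Carroll et al. (2009).

For these expressions to make sense, MM's standing condition (2.2) requires, among other things, that $\mathcal F_K(ht)\phi_{U^F}(t)\Psi_j(t)$ be integrable in $t$ for every $h>0$. Since $\mathcal F_K\ge1/2$ near zero, it follows that
$$\Psi_j\text{ is defined almost everywhere and }\phi_{U^F}\Psi_j\text{ is locally integrable.}\tag{2.4}$$
We assume (2.4) throughout. It holds automatically if the $\phi_{U_j}$ have no common zero.

## 3 Asymptotic normality

The first three assumptions are those of MM, with the same numbers.

**Assumption 3.1.** *(1) The errors $U_1,\dots,U_m$ have the law of a variable $V_1$, the errors $U_{m+1},\dots,U_n$ have the law of a variable $V_2$, and $V_3=U^F$. Each $V_s$ has a symmetric density, and $\phi_s=\phi_{V_s}$ satisfies*
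$$\phi_s(t)=(1+o(1))A_s|t|^{a_s}\exp(-\mu_s|t|^{\lambda_s}),\qquad |t|\to\infty,$$
*with $\lambda_s,\mu_s>0$, real $a_s$ and real $A_s\ne0$.*

*(2) $\lambda_1>\lambda_2>\max\{1,\lambda_3\}$.*

**Assumption 3.2.** *$m/n\to\delta$ for some $\delta\in(0,1)$.*

We write $N=n-m$ for the size of the second group.

**Assumption 3.3.** *$K$ is symmetric, $\mathcal F_K$ vanishes outside $[-1,1]$, and $\mathcal F_K(1-z)=Az^\alpha+o(z^\alpha)$ as $z\downarrow0$, for some real $A$ and some $\alpha\ge0$.*

For $t>1/2$ only the term $l=1$ survives in (2.2). Hence $L$ vanishes outside $[-1,1]$ and, being bounded, satisfies
$$\lim_{z\downarrow0}\frac{L(1-z)}{z^\alpha}=\frac{2kA}{k+1},\qquad |L(1-z)|\le cz^\alpha\quad\text{for }0<z\le1.\tag{3.1}$$

The last assumption is one part of MM's Assumption 3.4.

**Assumption 3.4.** *$\sup_jE|Y_j|^{2+\kappa}<\infty$ for some $\kappa>0$.*

MM also require $\sup_jE|W_j|^{(2+\kappa)/\kappa}<\infty$ and $\inf_jE\varepsilon_j^2>0$. We need neither.

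Define
$$M^*_{n,h}=\frac{h^{\lambda_2(\alpha+1)+a_2-a_3-1}}{\sqrt N}\exp\big(\mu_2h^{-\lambda_2}-\mu_3h^{-\lambda_3}\big),$$
$$B_0=\frac{A_3A\,\Gamma(\alpha+1)}{A_2(\lambda_2\mu_2)^{\alpha+1}},\qquad C_k=\frac{2kB_0}{\pi(k+1)},$$
and, for $p=0,1$,
$$Z^p_{n,h}=\frac1{\sqrt N}\sum_{j=m+1}^n\left[Y_j^p\cos\frac{W_j-x}{h}-E\Big(Y_j^p\cos\frac{W_j-x}{h}\Big)\right].$$
As in MM, $\Sigma=\begin{pmatrix}\sigma_{11}&\sigma_{12}\\ \sigma_{12}&\sigma_{22}\end{pmatrix}$ is the limit of the covariance matrix of $(Z^0_{n,h},Z^1_{n,h})$. Their statement presupposes that this limit exists.

**Theorem 1.** *Let Assumptions 3.1–3.4 hold and let $f_T(x)\ne0$. If $h\to0$, $M^*_{n,h}\to0$ and the limit $\Sigma$ exists, then*
$$\frac1{M^*_{n,h}}\left(\hat\mu_k(x)-\frac{E\hat d_{T,k}(x)}{E\hat f_{T,k}(x)}\right)\xrightarrow{d}\mathcal N\left(0,\;C_k^2\,\frac{\mu^2(x)\sigma_{11}-2\mu(x)\sigma_{12}+\sigma_{22}}{f_T^2(x)}\right).\tag{3.2}$$

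The next result identifies $\Sigma$. It is not used in the proof of Theorem 1.

**Theorem 2.** *Let Assumptions 3.1, 3.2 and 3.4 hold, let $f_T(x)\neq0$ and let $h\to0$. Then $\Sigma$ exists if and only if $\bar\sigma^2=\lim N^{-1}\sum_{j=m+1}^nE\varepsilon_j^2$ exists. In that case*
$$\Sigma=\frac12\begin{pmatrix}1&Eg(X)\\ Eg(X)&Eg^2(X)+\bar\sigma^2\end{pmatrix},$$
*and therefore*
$$\mu^2(x)\sigma_{11}-2\mu(x)\sigma_{12}+\sigma_{22}=\tfrac12\left[E\big(g(X)-\mu(x)\big)^2+\bar\sigma^2\right].$$

**Remarks:** 1. MM state (3.2) with
$$M_{n,h}=M^*_{n,h}\exp(\mu_3h^{-\lambda_3})$$
in place of $M^*_{n,h}$, under the condition $M_{n,h}\to0$. That condition implies $M^*_{n,h}\to0$, so Theorem 1 applies whenever their hypotheses hold. Since $M^*_{n,h}/M_{n,h}\to0$, it shows that the statistic normalized by $M_{n,h}$ tends to zero in probability. On the other hand, Theorem 2 and their condition $\inf_jE\varepsilon_j^2>0$ make the variance in (3.2) positive whenever $A\neq0$. The statement with $M_{n,h}$ therefore holds only in the degenerate case $A=0$. The omission appears to be a slip: the missing factor is present at the end of the proof of their Lemma 6, but not in the statement of that lemma.

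2. The proof is shorter because the cosine stays under the integral sign while we pass to the limit. MM separately estimate the frequencies below a fixed multiple of $1/h$, the error in replacing $\phi_3\Psi_j$ by its asymptotic form, the leading integral, the error in freezing the cosine, the first group of observations, and the terms $l\ge2$ of (2.2). This takes their Lemmas 3–8 and 10. Lemma 1 below and one application of Hölder's inequality replace all of these. The bivariate limit theorem of their Lemma 9 is not needed. Neither is their bias bound (5.9), which rests on smoothness conditions not listed in their Theorem 3, because integrability of $\phi_3$ already makes the means converge.

3. The inequalities $\lambda_1>\lambda_2>\lambda_3$ are used only to obtain (A.2) below and the divergence of $\sqrt N M^*_{n,h}$. Suppose instead that all three errors are normal, $\phi_s(t)=\exp(-\mu_st^2)$ with $\mu_1>\mu_2>\mu_3>0$, a case that Assumption 3.1(2) excludes. Both facts remain true, with $\mu_2-\mu_3$ in place of $\mu_2$ in (A.2). The same proof then gives Theorem 1 with $\mu_2-\mu_3$ in place of $\mu_2$ in $B_0$.

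**Example.** The situation in Remark 1 does occur. Let $g=0$, let $X$ and the $\varepsilon_j$ be standard normal, and take
$$\phi_1(t)=e^{-t^2},\qquad\phi_2(t)=e^{-|t|^{3/2}},\qquad\phi_3(t)=e^{-|t|},\qquad \mathcal F_K(t)=\max\{1-|t|,0\},$$
so that $A=\alpha=1$. Let $k=1$, $m=\lfloor n/2\rfloor$ and $h=(\frac14\log n)^{-2/3}$. All of MM's assumptions hold with $\kappa=6$, because a stable law of index $3/2$ has a finite absolute moment of order $4/3$. Moreover $M_{n,h}=h^2n^{1/4}/\sqrt N\to0$. Normalization by $M^*_{n,h}=e^{-1/h}M_{n,h}$ gives a normal limit with variance $8/(81\pi^2f_T^2(x))$, whereas normalization by $M_{n,h}$ gives zero.

## 4 Summary

Under Assumptions 3.1–3.4, the limit law of $\hat\mu_k(x)$ follows from one deterministic approximation of the deconvolution kernel and the scalar central limit theorem. The argument corrects the normalization in MM and requires no moments of the contaminated regressor. It uses $\lambda_2>1$, and it makes no claim about $\lambda_2\le1$, where van Es and Uh (2004) found different behavior already in density estimation.

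## Appendix - Proofs

Besides standard facts of integration, Fourier inversion and Slutsky's lemma, we use only the following form of Lyapunov's theorem. Suppose that for each $n$ we have $N$ independent centered variables $\xi_{n,j}$, with
$$N\to\infty,\qquad \sup_{n,j}E|\xi_{n,j}|^{2+\kappa}<\infty,\qquad N^{-1}\sum_jE\xi_{n,j}^2\to\tau^2 .$$
Then $N^{-1/2}\sum_j\xi_{n,j}\xrightarrow{d}\mathcal N(0,\tau^2)$. For $\tau>0$ this follows from Billingsley (1995, Theorem 27.3), and for $\tau=0$ from Chebyshev's inequality.

**Notation.** Write $\lambda=\lambda_2$ and
$$\rho(t)=t^{a_3-a_2}\exp(\mu_2t^{\lambda}-\mu_3t^{\lambda_3}),\qquad R_h=\sqrt N\,M^*_{n,h}=h^{\lambda(\alpha+1)-1}\rho(1/h).$$
Since $\lambda>\lambda_3$, we have $R_h\to\infty$ as $h\to0$. For $s=1,2$ put
$$\psi_{n,s}=\frac{\phi_3\phi_s}{(m/N)\phi_1^2+\phi_2^2},\qquad G_{n,s}(u)=\frac1{\pi R_h}\int_0^{1/h}\cos(tu)L(ht)\psi_{n,s}(t)\,dt.$$
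Let $s(j)=1$ for $j\le m$ and $s(j)=2$ for $j>m$. Then $\phi_3\Psi_j=\psi_{n,s(j)}/N$. This function and $L$ are real and even, so (2.3) reads
$$f_{n,j,k}(x)=\frac{M^*_{n,h}}{\sqrt N}\,G_{n,s(j)}(W_j-x).\tag{A.1}$$

**Lemma 1.** *Let Assumptions 3.1–3.3 hold and let $h\to0$. The functions*
$$r_{n,1}(u)=G_{n,1}(u),\qquad r_{n,2}(u)=G_{n,2}(u)-C_k\cos(u/h)$$
*are bounded uniformly in $u\in\mathbb R$ and large $n$, and they tend to zero for each fixed $u$.*

*Proof.* By Assumption 3.2 there is an $n_0$ such that $m/N$ stays in a compact subset of $(0,\infty)$ for $n\ge n_0$. Put $\theta_1=0$ and $\theta_2=A_3/A_2$. Assumption 3.1 gives $\phi_1/\phi_2\to0$ and $\phi_3/(\phi_2\rho)\to\theta_2$ at infinity. Hence, as $t\to\infty$, uniformly in $n\ge n_0$,
$$\frac{\psi_{n,s}}{\rho}=\frac{\phi_3}{\phi_2\rho}\cdot\frac{\phi_s/\phi_2}{1+(m/N)(\phi_1/\phi_2)^2}\to\theta_s,\qquad \frac{\rho'(t)}{\rho(t)}=(1+o(1))\lambda\mu_2t^{\lambda-1},\tag{A.2}$$
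where the second relation comes from differentiating $\log\rho$. Fix $t_0>0$, independent of $n$, such that
$$|\psi_{n,s}(t)|\le c\rho(t),\qquad \frac{\rho'(t)}{\rho(t)}\ge\frac12\lambda\mu_2t^{\lambda-1}\qquad\text{for }t\ge t_0,$$
and take $n$ so large that $1/h>t_0$.

We have $|\psi_{n,s}|\le c|\psi_{n_0,s}|$, and the right side is integrable on $[0,t_0]$ by (2.4). So this interval contributes $O(1/R_h)=o(1)$ to $G_{n,s}(u)$, uniformly in $u$.

On $(t_0,1/h)$ substitute $t=1/h-h^{\lambda-1}v$. The contribution of this interval becomes $\pi^{-1}\int_0^\infty\cos(tu)\,w_{n,s}(v)\,dv$, where
$$w_{n,s}(v)=\frac{L(1-h^\lambda v)}{h^{\lambda\alpha}}\cdot\frac{\psi_{n,s}(t)}{\rho(t)}\cdot\exp\left(-\int_t^{1/h}\frac{\rho'(y)}{\rho(y)}dy\right)\quad\text{if }t>t_0,$$
and $w_{n,s}(v)=0$ otherwise. For fixed $v>0$ we have $ht\to1$, so $t\to\infty$. We examine the three factors.

- By (3.1), the first is at most $cv^\alpha$ in absolute value and tends to $\frac{2kA}{k+1}v^\alpha$.
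- The second is bounded and tends to $\theta_s$.
- In the third, the interval of integration has length $h^{\lambda-1}v$. By (A.2) the integrand equals $(1+o(1))\lambda\mu_2h^{1-\lambda}$ uniformly on it, so the integral tends to $\lambda\mu_2v$. Also, whenever $t>t_0$, the integral is at least
$$\tfrac12\mu_2h^{-\lambda}\big(1-(ht)^\lambda\big)\ge\tfrac12\mu_2h^{-\lambda}(1-ht)=\tfrac12\mu_2v.$$

Consequently,
$$|w_{n,s}(v)|\le cv^\alpha e^{-\mu_2v/2},\qquad w_{n,s}(v)\to w_s(v):=\frac{2kA}{k+1}\,\theta_s\,v^\alpha e^{-\lambda\mu_2v}.\tag{A.3}$$
Since $w_1=0$ and $\pi^{-1}\int_0^\infty w_2(v)dv=C_k$, we obtain for both values of $s$
$$r_{n,s}(u)=\frac1\pi\int_0^\infty\left[w_{n,s}(v)\cos\Big(\frac uh-h^{\lambda-1}uv\Big)-w_s(v)\cos\frac uh\right]dv+O(1/R_h).$$
By (A.3) the integrand is at most $cv^\alpha e^{-\mu_2v/2}$ in absolute value, with $c$ independent of $u$ and $n$. This gives the uniform bound. For fixed $u$ and $v$ the integrand tends to zero, because $w_{n,s}(v)\to w_s(v)$, $h^{\lambda-1}\to0$ and the cosine is uniformly continuous. Dominated convergence now gives $r_{n,s}(u)\to0$. □

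**Proof of Theorem 1.** For $p=0,1$ let $D_p=\sum_{j=1}^nY_j^pf_{n,j,k}(x)$, so that $\hat\mu_k(x)=D_1/D_0$.

*Step 1: the means.* Let $\chi_p(t)=E[g(X)^pe^{itX}]$, a bounded function. Independence and $E\varepsilon_j=0$ give $E[Y_j^pe^{itW_j}]=\chi_p(t)\phi_{U_j}(t)$. Also $\sum_j\phi_{U_j}\Psi_j=1$ almost everywhere. We apply Fubini's theorem, justified by (2.4), and then dominated convergence, justified by $\phi_3\in L_1$:
$$ED_p=\frac1{2\pi}\int e^{-itx}L(ht)\chi_p(t)\phi_3(t)\,dt\to\frac1{2\pi}\int e^{-itx}\chi_p(t)\phi_3(t)\,dt.$$
By (2.1), $\chi_0\phi_3=\mathcal F_{f_T}$ and $\chi_1\phi_3=\mathcal F_{d_T}$. Fourier inversion yields
$$ED_0\to f_T(x),\qquad \bar\mu_n:=ED_1/ED_0\to\mu(x).\tag{A.4}$$

*Step 2: the fluctuations.* Put $\eta_j=Y_j^p\,r_{n,s(j)}(W_j-x)$. By (A.1),
$$\frac{D_p-ED_p}{M^*_{n,h}}-C_kZ^p_{n,h}=\frac1{\sqrt N}\sum_{j=1}^n(\eta_j-E\eta_j).$$
Let $q=2+4/\kappa$, so that $\frac2{2+\kappa}+\frac2q=1$. By independence and Hölder's inequality, the variance of the right side is at most
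$$\frac nN\,\max_j\big(E|Y_j^p|^{2+\kappa}\big)^{2/(2+\kappa)}\,\max_{s=1,2}\big(E|r_{n,s}(X+V_s-x)|^q\big)^{2/q},$$
where $V_s$ is independent of $X$. The first two factors are bounded. The two laws of $X+V_s$ do not depend on $n$, so the last factor tends to zero by Lemma 1 and bounded convergence. Thus
$$\frac{D_p-ED_p}{M^*_{n,h}}=C_kZ^p_{n,h}+o_p(1).\tag{A.5}$$

*Step 3: the ratio.* The $Z^p_{n,h}$ are centered and have bounded variances, so they are $O_p(1)$. Since $M^*_{n,h}\to0$, (A.4) and (A.5) give $D_0\to f_T(x)\neq0$ in probability. Therefore, with probability tending to one,
$$\frac{\hat\mu_k(x)-\bar\mu_n}{M^*_{n,h}}=\frac{(D_1-ED_1)-\bar\mu_n(D_0-ED_0)}{M^*_{n,h}\,D_0}=\frac{C_k}{f_T(x)}\big(Z^1_{n,h}-\mu(x)Z^0_{n,h}\big)+o_p(1).$$
Here $Z^1_{n,h}-\mu(x)Z^0_{n,h}=N^{-1/2}\sum_{j>m}\xi_{n,j}$, where $\xi_{n,j}$ is $(Y_j-\mu(x))\cos((W_j-x)/h)$ minus its mean. These variables are independent, and their absolute moments of order $2+\kappa$ are uniformly bounded by Assumption 3.4. By the definition of $\Sigma$, the variance of the normalized sum tends to $\mu^2(x)\sigma_{11}-2\mu(x)\sigma_{12}+\sigma_{22}$. Lyapunov's theorem and Slutsky's lemma give (3.2). □

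**Proof of Theorem 2.** For $j>m$ the error $U_j$ has the law of $V_2$ and is independent of $(X_j,Y_j)$. Hence, for $l=0,1,2$,
$$\big|E\big[Y_j^le^{it(W_j-x)}\big]\big|\le E|Y_j|^l\,|\phi_2(t)|\le c|\phi_2(t)|\to0\qquad\text{as }t\to\infty.$$
Take $t=1/h$ and $t=2/h$, and use $\cos^2y=(1+\cos2y)/2$. For $p,p'\in\{0,1\}$ this gives, uniformly in $j>m$,
$$\operatorname{cov}\Big(Y_j^p\cos\frac{W_j-x}h,\;Y_j^{p'}\cos\frac{W_j-x}h\Big)=\frac12EY_j^{p+p'}+o(1).$$
The covariance of $Z^p_{n,h}$ and $Z^{p'}_{n,h}$ is the average of these covariances over $j>m$. Since $EY_j=Eg(X)$ and $EY_j^2=Eg^2(X)+E\varepsilon_j^2$, all the assertions follow. □

## References

Billingsley, P., 1995. Probability and Measure, 3rd Edition. Wiley, New York.

Carroll, R. J., Delaigle, A., Hall, P., 2009. Nonparametric prediction in measurement error models. Journal of the American Statistical Association 104, 993–1014.

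Mynbaev, K., Martins-Filho, C., 2010. Bias reduction in kernel density estimation via Lipschitz condition. Journal of Nonparametric Statistics 22, 219–235.

Mynbaev, K., Martins-Filho, C., 2015. Consistency and asymptotic normality for a nonparametric prediction under measurement errors. Text of February 2015, MPRA Paper 75845. Published in Journal of Multivariate Analysis 139, 166–188.

van Es, A. J., Uh, H.-W., 2001. Asymptotic normality of kernel type deconvolution estimators. Preprint, arXiv:math/0112032.

van Es, A. J., Uh, H.-W., 2004. Asymptotic normality of nonparametric kernel type deconvolution density estimators: crossing the Cauchy boundary. Journal of Nonparametric Statistics 16, 261–277. arXiv:math/0212007.

van Es, B., Uh, H.-W., 2005. Asymptotic normality of kernel-type deconvolution estimators. Scandinavian Journal of Statistics 32, 467–483.
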